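# Solving Hyperbolic Programs Completely with an Interior Point Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lourenço, Muramatsu and Tsuchiya showed that an oracle for primal and dual strongly feasible semidefinite programs is enough to solve every semidefinite program completely. We ask whether the same holds for hyperbolic programs, where one step of ordinary facial reduction already contains the whole feasibility problem. We prove that it does. A hyperbolic program of degree $n$ and its dual can be completely solved with $O(n^2)$ oracle calls, whatever the dimension $d$. The remaining work is polynomial in the size of the data and the number of coefficients. The main tool is a quotient of two Taylor coefficients of the hyperbolic polynomial, which turns out to be a positive semidefinite quadratic form vanishing on the feasible set. We also show that the oracle has to be applied to tangent cones iterated $\Omega(n)$ times. Without them, a deterministic algorithm needs $d^{\Omega(n)}$ queries to find an unattained optimal value when $d$ is large.

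**Keywords:** hyperbolic programming, facial reduction, double facial reduction, oracle complexity.

## 1 Introduction

Let $p$ be a hyperbolic polynomial of degree $n$ on a $d$-dimensional Euclidean space $\mathcal E$, with closed hyperbolicity cone $\mathcal K$. Given a linear map $\mathcal A:\mathcal E\to\mathbb R^m$ and vectors $b,c$, we study the pair

$$\theta_P=\inf\{\langle c,x\rangle \mid \mathcal Ax=b,\ x\in\mathcal K^*\},\tag{HP-P}$$

$$\theta_D=\sup\{\langle b,y\rangle \mid c-\mathcal A^*y\in\mathcal K\}.\tag{HP-D}$$

Semidefinite programming (SDP) is the case $p=\det$. Interior point methods apply to every $p$ when both problems are strongly feasible [4, 18]. For SDP, Lourenço, Muramatsu and Tsuchiya [9] proved that $O(n)$ calls to a solver for such regular pairs settle any instance, including weakly infeasible and unattained ones.

Their scheme is valid for all closed convex cones, so it may appear to cover hyperbolic programs. However, each of its auxiliary problems is written using a relative interior point of the current face $\mathcal K\cap\{u\}^\perp$. For SDP this point comes from the kernel of the matrix $u$. In general there is the following obstacle.

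> *Finding a relative interior point of an exposed face of a hyperbolicity cone is the very problem that facial reduction is supposed to solve.*

Indeed, let $L$ be any subspace that misses $\operatorname{int}\mathcal K$, and let $e\in\operatorname{int}\mathcal K$. Then $\mathcal K\cap L$ is a face of the hyperbolicity cone $\mathcal K\cap(L\oplus\mathbb Re)$, exposed by the coordinate along $e$. The reducing direction is known in advance and tells us nothing. Our goal is to get around this obstacle.

> *Every hyperbolic program of degree $n$ can be completely solved by solving $O(n^2)$ hyperbolic programs that are strongly feasible on both sides.*

### 1.1 Background and previous works

- *Reduction to SDP.* Hyperbolicity cones can require spectrahedral descriptions of exponential size [17], and a recent preprint constructs one that has no such description [15]. So we cannot simply write $\mathcal K$ as a spectrahedron and apply [9].

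- *Facial reduction.* The method is due to Borwein and Wolkowicz [2]. Liu and Pataki [8] and Naldi and Sinn [12] derive infeasibility certificates from it for general cones. These are expressed through the successive faces or their spans, which must be supplied for the cone at hand.

- *Geometry of hyperbolicity cones.* Renegar [18] related faces to multiplicities. Faces are again hyperbolicity cones, by Lourenço, Roshchina and Saunderson [10], and so are tangent cones [1, 20]. The polynomial of a face is obtained from a relative interior point, which is what we lack. Iterated tangent cones of general convex cones were studied by Roshchina and Tunçel [19].

- *Algorithms.* Naldi and Plaumann [11] solve hyperbolic programs exactly with routines from real algebraic geometry, whose worst-case cost is exponential in the number of variables. Karimi and Tunçel [6] develop interior point methods for polynomials given by straight-line programs.

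### 1.2 Summary and contributions of this work

We use exact real arithmetic and the following oracle.

> **The oracle $\mathcal O_{\rm int}$.**
> *Input:* a hyperbolic polynomial, a direction of hyperbolicity, and data for which both problems of the corresponding pair are strongly feasible.
> *Output:* some pair of optimal solutions.

The next definition is taken from [9].

**Definition 1.** A procedure *completely solves* a conic program if, given $\epsilon>0$, it does the following.

- (a) It decides feasibility.
- (b) For a feasible problem, it finds the optimal value. If this is finite, it returns an optimal solution when there is one, and a feasible $\epsilon$-optimal solution otherwise.
- (c) For an infeasible problem, it decides between weak and strong infeasibility. In the weak case it returns a point of the affine space within distance $\epsilon$ of the cone.

Our contributions are as follows.

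1. We attach a *curvature form* to a point of a hyperbolicity cone and a section of its tangent cone (Theorem 7). Its kernel supplies linear equations that the tangent cone misses.

2. Using this form, we find the span and a relative interior point of $\mathcal K\cap L$ with at most $2n^2$ calls (Theorem 8). It follows that both (HP-D) and (HP-P) can be completely solved with $O(n^2)$ calls (Theorem 9). In fixed degree, this takes a constant number of calls and polynomial time.

3. Our algorithm calls the oracle on iterated tangent cones of $\mathcal K$. We prove that this cannot be avoided without making $d^{\Omega(n)}$ queries (Theorem 10).

### 1.3 Limitations of this work

As in [9], the oracle is exact. We do not know whether $O(n^2)$ can be lowered to $O(n)$. If $p$ is given only by an evaluation routine, the additional work is polynomial in $d$, but our bound grows factorially in $n$. The lower bound concerns deterministic algorithms that call the oracle on one reduced cone at a time.

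### 1.4 Structure of this paper

Section 2 collects known facts. Section 3 develops facial reduction for hyperbolicity cones, and Section 4 derives complete solvability. Section 5 proves the lower bound. Sections 6 and 7 compare approaches and list open questions.

## 2 Preliminary discussion and review of relevant notions

We write $\operatorname{ri}$ for the relative interior and $\operatorname{lin}C=C\cap-C$. The tangent cone of a closed convex cone $C$ at $x\in C$ satisfies

$$\tan(x,C)^*=C^*\cap\{x\}^\perp,\qquad \operatorname{ri}\tan(x,C)=\{\lambda(w-x)\mid\lambda>0,\ w\in\operatorname{ri}C\}.\tag{1}$$

A conic problem is *strongly feasible* if its affine space meets the relative interior of its cone. It is *weakly infeasible* if the two sets are disjoint but at distance zero. Any other infeasible problem is *strongly infeasible*.

**Proposition 2** ([9, Sections 2 and 4.3]). *The following hold for a primal-dual pair over any closed convex cone $C$.*

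- (i) *If one of the problems is strongly feasible, the two optimal values agree, possibly at $\pm\infty$.*
- (ii) *The dual is strongly infeasible if and only if some $x\in C^*$ has $\mathcal Ax=0$ and $\langle c,x\rangle=-1$. The primal is strongly infeasible if and only if some $y$ has $-\mathcal A^*y\in C$ and $\langle b,y\rangle=1$.*
- (iii) *If an affine space $\mathcal V$ is at distance zero from $C$ and $w\in\operatorname{ri}C$, then $\mathcal V+\delta w$ meets $C$ for every $\delta>0$.*

### 2.1 Hyperbolic polynomials

A form $q$ of degree $n$ on a Euclidean space $S$ is *hyperbolic* with respect to $e$ if $q(e)>0$ and

$$q(z+se)=q(e)\prod_{i=1}^n(s+\lambda_i(z))$$

with real *eigenvalues* $\lambda_i(z)$ for every $z\in S$. Its cone $\Lambda(q,e)$ consists of the points with nonnegative eigenvalues. The number of zero eigenvalues of $z$ is its *multiplicity* $\operatorname{mult}_q(z)$. We allow $n=0$, in which case the cone is $S$.

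**Proposition 3.** *Let $C=\Lambda(q,e)$.*

- (i) ([3, 18]) *$C$ is a closed convex cone. Its interior consists of the points with positive eigenvalues, and is the component of $\{q\ne0\}$ containing $e$. The form $q$ is hyperbolic with respect to every interior point, with the same cone and the same multiplicities. In particular, $q$ has no zero in $S+i\operatorname{int}C$. The space $\operatorname{lin}C$ consists of the points of multiplicity $n$.*
- (ii) ([5, 7]) *For all $x,z\in S$ there are real symmetric $n\times n$ matrices $X,Z$ such that $q(\alpha x+tz+se)=q(e)\det(\alpha X+tZ+sI)$ identically in $\alpha,t,s$.*
- (iii) ([1], [20, Section 5]) *If $x\in C$ has multiplicity $r$, then $q(x+tz)=t^rq_x(z)+O(t^{r+1})$. The form $q_x$ has degree $r$, is hyperbolic with respect to $e$, and has cone $\tan(x,C)$.*
- (iv) ([18, Theorem 26], [10, Corollary 3.4]) *The multiplicity has a constant value $\mu$ on the relative interior of a face $F$. The derivative $D_e^\mu q$, restricted to $\operatorname{span}F$, is hyperbolic with respect to every point of $\operatorname{ri}F$ and has cone $F$.*

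The linear form $\operatorname{tr}z=\sum_i\lambda_i(z)$ and the quadratic form $\sum_i\lambda_i(z)^2$ can be read from the top coefficients of $q(z+se)$. The kernel of the second is $\operatorname{lin}C$. The first vanishes on $\operatorname{lin}C$ and is positive on the rest of $C$. Hence $\operatorname{tr}=\langle g,\cdot\rangle$ for some $g\in\operatorname{ri}C^*$.

### 2.2 Sections and minors

Call a subspace $M$ *admissible* for $C$ if $C\cap M$ spans $M$.

**Lemma 4.** *Let $M$ be admissible for $C=\Lambda(q,e)$, let $a\in\operatorname{ri}(C\cap M)$, and put $\mu=\operatorname{mult}_q(a)$. For $z\in M$, let $q^M(z)$ be the coefficient of $s^\mu$ in $q(z+se)$. Then $\mu$ does not depend on $a$. The form $q^M$ has degree $n-\mu$, is hyperbolic with respect to $a$, and has cone $C\cap M$. Moreover,*

$$\operatorname{mult}_q(z)=\mu+\operatorname{mult}_{q^M}(z)\qquad(z\in M).\tag{2}$$

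*Proof.* The set $\operatorname{ri}(C\cap M)$ lies in the relative interior of one face, whose span contains $M$. So Proposition 3(iv) gives everything except (2).

The coefficients of $s^j$ with $j<\mu$ vanish on an open subset of $M$, hence on $M$. Thus $P(z,s)=q(z+se)/s^\mu$ is a form on $M\times\mathbb R$. It is hyperbolic with respect to $(0,1)$, and $(a,0)$ has positive eigenvalues. Computing the multiplicity of $(z,0)$ in these two directions gives (2). ∎

We therefore have two operations on hyperbolicity cones.

- A *tangent step*, specified by $x\in C$, passes to $\tan(x,C)$ and $q_x$.
- A *section step*, specified by $M$ and $a$ as above, passes to $C\cap M$ and $q^M$, with ambient space $M$.

A *minor* is a cone obtained by finitely many steps. Its *depth* is the number of tangent steps used.

## 3 Facial reduction with $\mathcal O_{\rm int}$

Throughout this section, $C=\Lambda(q,e)$ has degree $n$ and $L\subseteq S$ is a subspace.

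**Lemma 5** (The auxiliary problem). *If $n\ge1$, at most one call to $\mathcal O_{\rm int}$ produces one of the following.*

- (i) *A point $x\in L\cap\operatorname{int}C$.*
- (ii) *A point $x\in(L\cap C)\setminus\operatorname{lin}C$, together with the conclusion that $L\cap\operatorname{int}C=\emptyset$.*
- (iii) *A point of $L^\perp\cap\operatorname{ri}C^*$. In this case $L\cap C\subseteq\operatorname{lin}C$.*

*Proof.* If $g\in L^\perp$, we have (iii). Otherwise, choose $x_0\in L$ with $\operatorname{tr}x_0=1$ and put $L_0=L\cap\{g\}^\perp$. Consider the pair

$$\sup\{t\mid x-te\in C,\ x\in x_0+L_0\},\qquad \inf\{\langle x_0,u\rangle\mid u\in C^*\cap L_0^\perp,\ \langle e,u\rangle=1\}.$$

Both problems are strongly feasible: take $t$ very negative in the first and $u=g/n$ in the second. Let $(x,t)$ and $u$ be optimal. If $t>0$ we have (i), and if $t=0$ we have (ii). If $t<0$, then $u-tg$ lies in $\operatorname{ri}C^*$ and is orthogonal to both $L_0$ and $x_0$. ∎

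### 3.1 Reducing the dual cone

On the side of $C^*$, ordinary facial reduction can be carried out directly.

**Proposition 6.** *With at most $n$ calls we can find a minor $T\supseteq C$, obtained by tangent steps, such that $T^*\cap L^\perp=C^*\cap L^\perp$, together with a point of $L^\perp\cap\operatorname{ri}T^*$.*

*Proof.* Apply Lemma 5. In cases (i) and (ii), take the tangent step at $x$ and repeat. This lowers the degree and, by (1), preserves $C^*\cap L^\perp$. Stop in case (iii), or in degree zero, where $T^*=\{0\}$. ∎

### 3.2 The curvature form

To reduce $C$ itself, we would like to recurse on a tangent cone, since it has smaller degree. The next theorem lets us return from the tangent cone to $C$.

Fix $x\in C$ of multiplicity $r$ and put $T=\tan(x,C)$. Let $M$ be admissible for $T$, and let $\mu$ be the $q_x$-multiplicity of the points of $\operatorname{ri}(T\cap M)$. Expand

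$$q(x+tz+se)=\sum_{i,j}c_{ij}(z)\,t^is^j.$$

On $M$, the coefficient $\Delta=c_{r-\mu,\mu}$ equals $(q_x)^M$. Define

$$\kappa(z)=-\frac{c_{r-\mu+2,\,\mu-1}(z)}{c_{r-\mu,\,\mu}(z)}\qquad(z\in M,\ \Delta(z)\neq0),\tag{3}$$

with $\kappa=0$ if $\mu=0$.

**Theorem 7** (The curvature form). *The following hold.*

- (i) *$\kappa$ extends to a positive semidefinite quadratic form on $M$.*
- (ii) *$C\cap M\subseteq\ker\kappa$.*
- (iii) *If $a\in\operatorname{ri}(T\cap M)$ and $\kappa(a)=0$, then $x+ta$ lies in $C$ and has multiplicity $\mu$ for all small $t>0$.*

*Proof.* If $\mu=0$, only (iii) needs proof, and it follows from (1). Assume $\mu\ge1$.

Fix $z\in M$ with $\Delta(z)\ne0$ and take $X,Z$ as in Proposition 3(ii). The $q_x$-eigenvalues of $z$ are the eigenvalues of the compression of $Z$ to $\ker X$. By (2), exactly $\mu$ of them vanish. So, in a suitable orthonormal basis,

$$X=\begin{pmatrix}X_1&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad Z=\begin{pmatrix}*&*&B\\ *&Z_2&0\\B^\top&0&0\end{pmatrix}.$$

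The diagonal blocks have orders $n-r$, $r-\mu$ and $\mu$. The matrix $X_1$ is positive definite and $Z_2$ is invertible.

For $t>0$, multiply $X+tZ+\gamma t^2I$ on both sides by $\operatorname{diag}(I,t^{-1/2}I,t^{-1}I)$. As $t\downarrow0$, the result tends to

$$\begin{pmatrix}X_1&0&B\\0&Z_2&0\\B^\top&0&\gamma I\end{pmatrix}.\tag{4}$$

Put $R=B^\top X_1^{-1}B\succeq0$. Taking determinants gives

$$\sum_{i+2j=r+\mu}c_{ij}(z)\gamma^j=q(e)\det X_1\,\det Z_2\,\det(\gamma I-R).$$

Comparing the coefficients of $\gamma^\mu$ and $\gamma^{\mu-1}$, we obtain

$$\kappa(z)=\operatorname{tr}R.\tag{5}$$

(i) The matrices above need not depend linearly on $z$, so (5) does not yet show that $\kappa$ is a polynomial. It does show that

$$0\le\kappa(z)\le\lambda^{-1}\|Z\|_F^2=\lambda^{-1}\sum_i\lambda_i(z)^2,$$

where $\lambda$ is the least positive eigenvalue of $x$. (If there is none, then $\kappa=0$.) Thus $\kappa$ is bounded on bounded subsets of its domain.

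If $\Delta$ is constant, $\kappa$ is a polynomial. Otherwise, choose coordinates on $M$ in which some $a\in\operatorname{ri}(T\cap M)$ is the last basis vector. Since $\Delta(a)\ne0$, polynomial division in the last variable gives
$$\kappa=\kappa_0+\rho/\Delta,$$
where $\kappa_0,\rho$ are polynomials and $\rho$ has smaller degree than $\Delta$ in that variable.

Restrict $\rho/\Delta$ to a line parallel to $a$. All zeros of $\Delta$ on this line are real, because $\Delta$ is hyperbolic with respect to $a$. The quotient is bounded near each of them, so it has no poles. It also tends to zero at infinity, so it vanishes. Hence $\rho=0$. Finally, $\kappa$ is nonnegative and homogeneous of degree two.

(ii) For $w\in\operatorname{ri}(T\cap M)$, the corresponding block $Z_2$ is positive definite. Taking a Schur complement in (4) and using (5), we get

$$\gamma>\kappa(w)\ \Longrightarrow\ x+tw+\gamma t^2e\in C\text{ for all small }t>0\ \Longrightarrow\ \mu\gamma\ge\kappa(w).\tag{6}$$

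Let $z\in C\cap M$. Fix $a\in\operatorname{ri}(T\cap M)$ and $\gamma>\kappa(a)$. For $0<\delta<1$, the point $z+\delta a$ lies in $\operatorname{ri}(T\cap M)$. For small $t>0$, the first implication in (6) gives

$$x+t(z+\delta a)+\delta\gamma t^2e=(1-\delta)x+tz+\delta(x+ta+\gamma t^2e)\in C.$$

The second implication then gives $\kappa(z+\delta a)\le\mu\delta\gamma$. Letting $\delta\downarrow0$ yields $\kappa(z)=0$.

(iii) For $z=a$, equation (5) forces $B=0$. Thus

$$X+tZ=\operatorname{diag}(Y(t),0_\mu),\tag{7}$$

and $Y(t)\succ0$ for small $t>0$ because $X_1\succ0$ and $Z_2\succ0$. ∎

*Example.* Let $q$ be the $3\times3$ determinant, let $x=E_{11}$, and let $M$ consist of the matrices $z_1E_{11}+z_2(E_{22}+E_{13}+E_{31})$. The tangent cone imposes only $z_2\ge0$, and $r=2$, $\mu=1$. From
$$q(x+tz+sI)=(tz_2+s)\big((1+tz_1+s)s-t^2z_2^2\big)$$
we read $c_{11}=z_2$ and $c_{30}=-z_2^3$. So $\kappa=z_2^2$, which recovers the missing equation $z_2=0$.

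### 3.3 Reducing the cone itself

> **Algorithm 1:** $\mathrm{RI}(q,e,L)$
>
> *Output:* the span of $C\cap L$ and a point of $\operatorname{ri}(C\cap L)$.
>
> 1. If $\deg q=0$, return $(L,0)$. Otherwise apply Lemma 5. In case (i), return $(L,x)$. In case (iii), return $(L\cap\operatorname{lin}C,0)$.
> 2. In case (ii), set $(M,a)\leftarrow\mathrm{RI}(q_x,e,L)$.
> 3. Form $\mu$, $\Delta$ and $\kappa$ for $x$ and $M$. Set $(M',a')\leftarrow\mathrm{RI}(\Delta,a,\ker\kappa)$.
> 4. If $\Delta(a')=0$, set $(M,a)\leftarrow(M',a')$ and go to step 3.
> 5. Let $f(t)$ be the coefficient of $s^\mu$ in $q(x+ta'+se)$. Use Cauchy's root bound to find $t_1>0$ such that $f$ has no root in $(0,t_1]$. Return $(M',\,x+\tfrac12t_1a')$.

**Theorem 8** (Correctness and cost of Algorithm 1). *Algorithm 1 is correct. Let $\nu$ be the multiplicity of the points of $\operatorname{ri}(C\cap L)$. Then $\mathrm{RI}$ is invoked at most $\max(1,2n\nu)$ times in total. In particular, it makes at most $2n^2$ calls to $\mathcal O_{\rm int}$.*

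*Proof.* We use induction on $n$. The returns in step 1 are correct by Lemma 5, and they cover every instance with $\nu=0$. So suppose that case (ii) occurs. Then $\nu\ge1$, and every recursive call has degree at most $n-1$. Put $T=\tan(x,C)$.

**Claim 1.** *On entering step 3, $M$ is admissible for $T$, $a\in\operatorname{ri}(T\cap M)$, and $C\cap L\subseteq M\subseteq L$.*

After step 2 this holds because $M=\operatorname{span}(T\cap L)$ and $C\subseteq T$. The cone of $\Delta$ is $T\cap M$. So step 3 returns $M'=\operatorname{span}(T\cap\ker\kappa)$ and $a'\in\operatorname{ri}(T\cap M')$. By Theorem 7(ii), $M'$ still contains $C\cap L$.

**Claim 2.** *The loop ends, and the output is correct.*

If $\Delta(a')=0$, then (2) shows that $\mu$ strictly increases. Since $\mu\le n-1$, the loop ends.

At that moment $a'$ is interior to $T\cap M$ relative to $M$. So Theorem 7(iii) applies to every point of $M'\subseteq\ker\kappa$ near $a'$. As $x\in M'$, the cone $\tan(x,C\cap M')$ contains a neighborhood of $a'$ in $M'$. Hence $C\cap M'=C\cap L$ spans $M'$. By (1), we also have $x+ta'\in\operatorname{ri}(C\cap L)$ for all small $t>0$. By Theorem 7(iii), the final value of $\mu$ is therefore $\nu$.

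In the notation of (7), $f(t)=q(e)\det Y(t)$. This polynomial is nonzero, and $Y(t)$ stays positive definite on $(0,t_1]$. So $x+t_1a'\in C\cap L$. The returned point lies strictly between this point and a relative interior point, so it is in the relative interior.

**Claim 3.** *There are at most $2n\nu$ invocations.*

Let $\mu_1<\dots<\mu_k=\nu$ be the successive values of $\mu$, and put $\mu_0=0$. Since $x\in L$ and $L$ misses $\operatorname{int}C$, equation (1) shows that $L$ misses $\operatorname{int}T$. Thus $\mu_1\ge1$.

By (2), the first $k$ recursive calls return points of multiplicities $\mu_i-\mu_{i-1}\ge1$ with respect to their own polynomials. The last one returns a point of multiplicity zero, so it costs one invocation. Including the current invocation, the total is at most

$$2+\sum_{i=1}^k2(n-1)(\mu_i-\mu_{i-1})=2+2(n-1)\nu\le2n\nu.$$

Each invocation makes at most one oracle call of its own. ∎

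## 4 Completely solving (HP-D) and (HP-P)

We now combine the two reduction procedures. The computation of optimal values below is the double facial reduction of [9].

**Theorem 9** (Complete solvability). *Both (HP-D) and (HP-P) can be completely solved with $O(n^2)$ calls to $\mathcal O_{\rm int}$, each on a minor of $\mathcal K$ or of $\mathcal K\times\mathbb R_+$. The additional work is as follows.*

- (i) *If $p$ is given by its $\binom{n+d-1}{n}$ coefficients, the number of arithmetic operations is polynomial in this number and in $n,d,m$. This includes writing down the polynomials passed to the oracle.*
- (ii) *If $p$ is given by an evaluation routine, then $(n+2)!\cdot\operatorname{poly}(n,d,m)$ evaluations and operations suffice.*

*Proof.* Let $C=\Lambda(q,e)$ be a minor of $\mathcal K$, and consider any primal-dual pair over $C$. The product $C\times\mathbb R_+$ is the cone of the form $\sigma q(z)$ and is a minor of $\mathcal K\times\mathbb R_+$.

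*Dual feasibility.* Apply Algorithm 1 to $C\times\mathbb R_+$ and
$$L=\{(\sigma c-\mathcal A^*y,\sigma)\mid \sigma\in\mathbb R,\ y\in\mathbb R^m\}.$$
Let it return $M$ and $(a,\sigma)$. The problem is feasible exactly when $\sigma>0$. In that case, let $M_0$ be the projection of $M$ to the first factor. It contains all feasible slacks. The feasible slack $a/\sigma$ is interior to $C\cap M_0$ relative to $M_0$. Restricting $y$ so that the slack lies in $M_0$ therefore gives an equivalent, strongly feasible problem over the minor $C\cap M_0$.

*Primal feasibility.* Apply Proposition 6 to $C\times\mathbb R_+$ with $L^\perp=\{(x,\sigma)\mid\mathcal Ax=\sigma b\}$. The problem is feasible exactly when the returned point has $\sigma>0$. The returned minor is then $T\times\mathbb R_+$ for a minor $T\supseteq C$. The primal problem over $T^*$ has the same feasible set and is strongly feasible.

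*Dual optimal value.* Suppose that the dual is feasible. Make it strongly feasible as above, and test the feasibility of its new primal. If that is infeasible, the value is $+\infty$ by Proposition 2(i). Otherwise, pass to the minor $T$ found by the test. The primal is now strongly feasible and its value is unchanged. The dual remains strongly feasible, because its cone has grown within the same ambient space. One more call gives the value.

*Primal optimal value.* Suppose that (HP-P) is feasible, and make it strongly feasible over $T^*$. By Proposition 2(i), its value is the dual value over $T$. We have just shown how to compute this. It is $-\infty$ if that dual is infeasible.

*Solutions.* Once a finite value is known, add the equation that fixes the objective at that value and test feasibility. This returns an optimal solution if one exists. If none exists for (HP-D), take a feasible $\hat y$ and use the level $\max(\theta_D-\epsilon,\langle b,\hat y\rangle)$ instead. By convexity, this level is attained. The same argument applies to (HP-P).

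*Infeasibility.* By Proposition 2(ii), one further feasibility test decides whether infeasibility is strong. If it is weak, shift the affine space by a positive multiple of $e$ for (HP-D), or of $g$ for (HP-P), of norm at most $\epsilon$. The shifted problem is feasible by Proposition 2(iii). Solve it and shift back.

*Cost.* We used Algorithm 1 and Proposition 6 a bounded number of times, in degree at most $n+1$. This gives $O(n^2)$ calls.

The remaining tasks are linear algebra and the computation of traces, lineality spaces, multiplicities and the coefficients $c_{ij}(z)$. By interpolation, these require polynomially many evaluations of the current polynomial. The matrix of $\kappa$ is obtained from its values by polarization. To evaluate $\kappa$ at a point $z$ with $\Delta(z)=0$, find three integers $j\in\{0,\dots,n+3\}$ with $\Delta(z+ja)\ne0$ and interpolate the quadratic $j\mapsto\kappa(z+ja)$.

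The coefficients of $q_x$ and $q^M$ are obtained from those of $q$ by linear substitution and coefficient extraction. Neither the degree nor the dimension increases. This proves (i).

One value of $q_x$ or $q^M$ costs at most $\deg q+1$ values of $q$, and only one if the degree does not drop. So one value of the polynomial of any minor costs at most $(n+2)!$ values of $p$. This proves (ii). ∎

**Remark.** Suppose that the oracle also accepts the derivative cones $\Lambda(D_e^jq,e)$ of minors, specified by their steps. Then no evaluations are needed, and $\operatorname{poly}(n,d,m)$ calls and operations suffice.

To see this, put $\chi(t)=q(te-z)/q(e)$. For $j<\deg q$, the least root of $\chi^{(j)}$ is
$$\sup\{t\mid z-te\in\Lambda(D_e^jq,e)\}.$$
This problem is strongly feasible on both sides, as in Lemma 5. A monic polynomial is recovered by successive integration from one root of itself and of each nonconstant derivative. This gives $q(z)/q(e)$, and the algorithm needs each polynomial only up to a positive factor.

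## 5 The tangent cones cannot be avoided

For SDP, the oracle only ever has to handle semidefinite cones [9, Section 2.2]. One might hope that an oracle for $\mathcal K$ and its faces would similarly suffice. We show that it does not, even if many tangent steps are allowed.

The algorithm now knows $n,e,\mathcal A,b,c$ and has unlimited computing power, but it learns about $p$ only through *queries*. A query is one of the following:

- an evaluation of $p$ at a real point;
- a tangent or section step;
- an oracle call on a minor of $\mathcal K$ or $\mathcal K\times\mathbb R_+$ built so far.

The algorithm must work for all valid oracle answers, and all its steps and calls must be legal. The algorithm of Theorem 9 makes $(n+2)!\cdot\operatorname{poly}(n,d,m)$ queries.

**Theorem 10.** *Let $N\ge2$ and $h,k\ge1$. Put $n=4N+2k-2$ and $d=h+k+1$. Suppose that a deterministic algorithm computes $\theta_D$ for every strongly feasible (HP-D) of degree $n$ and dimension $d$, using only minors of depth less than $k$. Then it makes at least $\binom{h+N-2}{N-2}$ queries in the worst case.*

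For $k=1$, the oracle is available on $\mathcal K$ and all its faces. For fixed $n$, the bound then has order $d^{\,n/4-2}$. For $k=N$, every depth below $(n+2)/6$ is allowed, and the bound is still $\binom{d-3}{N-2}$.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [13]. It also uses Nuij's observation that strict hyperbolicity is an open condition [14], and a chain of inequalities like the one in Khachiyan's example of an SDP with large solutions.

### 5.1 A family of instances

For $(\tau,v,w)\in\mathbb R\times\mathbb R^h\times\mathbb R$, let

$$Q_0(\tau,v,w)=\prod_{j=1}^N\big(j^2(2\tau-w)^2-\tau^2-\|v\|^2\big).$$

For $(\tau,v)\neq0$, this has $2N$ simple real roots in $w$. The least is $2\tau-\|(\tau,v)\|$. By compactness of the unit sphere, $Q_0$ has an open neighborhood $\mathcal U$ among forms of degree $2N$ in which every $Q$ has these properties:

- $Q$ is hyperbolic with respect to $(0,0,-1)$, with simple roots in $w$ whenever $(\tau,v)\ne0$. Its cone is $\Gamma_Q=\{w\le\varphi_Q(\tau,v)\}$, where $\varphi_Q$ is the least root.
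- $\varphi_Q(1,0)>1/2$, and $\varphi_Q(\tau,v)<0$ for all nonzero $(\tau,v)$ with $\tau\le0$.
- The function $v\mapsto\varphi_Q(1,v)$ has negative definite Hessian.

Put $\psi(\tau,v,z)=(\tau z,zv,\tau^2)$ and $\ell_Q=Q\circ\psi$. Thus $\ell_Q=z^{2N}Q(\tau,v,\tau^2/z)$ for $z\neq0$.

**Lemma 11.** *For $Q\in\mathcal U$, the form $\ell_Q$ is hyperbolic. Its cone $\Lambda_Q$ is the closure of*
$$U=\{(\tau,v,z)\mid z>0,\ \tau^2/z<\varphi_Q(\tau,v)\}.$$
*The set $\Lambda_Q\cap\{\tau=0\}$ is the ray $\{\tau=0,\ v=0,\ z\ge0\}$. Every nonzero proper face of $\Lambda_Q$ is a ray.*

*Proof.* The set $U$ is an open convex cone on which $\tau>0$ and $\ell_Q>0$. For complex $\alpha,\beta$ with $\operatorname{Im}\beta>0$,

$$\frac{(\operatorname{Im}\alpha)^2}{\operatorname{Im}\beta}-\operatorname{Im}\frac{\alpha^2}{\beta}=\frac{(\operatorname{Im}\alpha\bar\beta)^2}{|\beta|^2\operatorname{Im}\beta}\ge0.$$

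So if a complex point $(\tau,v,z)$ has imaginary part in $U$, then $(\tau,v,\tau^2/z)$ has imaginary part in $\operatorname{int}\Gamma_Q$. By Proposition 3(i), $\ell_Q$ does not vanish there. Hence $\ell_Q$ is hyperbolic with respect to every point of $U$.

At a boundary point of $U$ with $\tau>0$, we have $z>0$ and $\tau^2/z=\varphi_Q(\tau,v)$. At one with $\tau=0$, we have $v=0$. In both cases $\ell_Q=0$. So $U$ is a component of $\{\ell_Q\ne0\}$, which identifies the cone and its part in $\{\tau=0\}$.

The last assertion follows because $1/z-\varphi_Q(1,v)$ is strictly convex. ∎

On the space of points $x=(\tau,v,z_1,\dots,z_k)$, define $\pi x=(\tau,v,z_k)$ and

$$p_Q(x)=\ell_Q(\pi x)\prod_{i=1}^{k-1}(\tau z_i-z_{i+1}^2).$$

This form has degree $n$. It is hyperbolic with respect to the point $e$ given by $\tau=1$, $v=0$, $z_k=2$ and $z_i=z_{i+1}^2+1$. Its cone is $\mathcal K_Q=C_0\cap\pi^{-1}\Lambda_Q$, where

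$$C_j=\Big\{x\ \Big|\ \begin{pmatrix}z_i&z_{i+1}\\z_{i+1}&\tau\end{pmatrix}\succeq0\ \text{ for }j<i<k\Big\}.$$

The hard problem is to maximize $v_1$ over $\mathcal K_Q\cap\{\tau=1\}$. It is strongly feasible, and its linear data do not depend on $Q$. Its value, which is unattained, is

$$\theta(Q)=\max\{v_1\mid\varphi_Q(1,v)\ge0\}.$$

The maximum on the right is reached at a unique point $v(Q)$. Put $u(Q)=(1,v(Q),0)$. No value of $\psi$ is a nonzero multiple of $u(Q)$, since $\tau^2=0$ forces $\tau z=0$.

**Lemma 12** (Moving the maximizer). *Let $Q\in\mathcal U$. Let $G$ be a form of degree $N-1$ with $G(u(Q))\ne0$, and let $f'$ be a nonzero form in $(\tau,v)$. Then there are arbitrarily small positive definite quadratic forms $\beta$ such that $f'(u(Q-G^2\beta))\ne0$.*

*Proof.* Put $\bar Q(v)=Q(1,v,0)$. The point $v(Q)$ solves
$$\bar Q=\partial_2\bar Q=\dots=\partial_h\bar Q=0.$$
Near this point, $\bar Q$ is $\varphi_Q(1,\cdot)$ times a nonvanishing smooth function. The Jacobian of the system is therefore nonsingular, because $\partial_1\bar Q\ne0$ and the Hessian of $\varphi_Q(1,\cdot)$ is definite.

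Since $G(u(Q))\ne0$, the value and the $v$-gradient of $G^2\beta$ at $u(Q)$ can be prescribed freely as $\beta$ ranges over all quadratic forms. By the implicit function theorem, $\beta\mapsto v(Q-G^2\beta)$ is a submersion near $0$. It maps the open set of small positive definite forms onto an open set. The nonzero polynomial $f'(1,\cdot)$ cannot vanish on all of that set. ∎

### 5.2 Proof of Theorem 10

Suppose that the algorithm always makes fewer than $\binom{h+N-2}{N-2}$ queries. We answer each query truthfully for a current form $Q$, starting with $Q_0$. Each query *records* one point $x$: the evaluation point, the point specifying the step, or the optimal slack returned by the oracle. For $\mathcal K\times\mathbb R_+$, the extra coordinate is ignored by $\pi$ and by the $C_j$.

We maintain a form $f$ of degree $N-2$ such that

$$f(\psi(\pi x))=0\ \text{ for all recorded }x,\qquad f(u(Q))\ne0.\tag{8}$$

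Initially, $f=\tau^{N-2}$.

When a new point $x$ is recorded, choose a linear form that vanishes at $\psi(\pi x)$ but not at $u(Q)$. Let $G$ be its product with $f$. Forms of degree $N-2$ in $(\tau,v)$ make up a space of dimension $\binom{h+N-2}{N-2}$. So some nonzero $f'$ among them vanishes at all the recorded vectors $\psi(\pi x)$. Take a small $\beta$ from Lemma 12 and replace $(Q,f)$ by $(Q-G^2\beta,f')$. This restores (8).

The update has three further effects.

- The new form is nowhere larger than the old one. By the description of the interior in Proposition 3(i), $\Gamma_Q$ and $\Lambda_Q$ can only shrink.
- The value and gradient of $\ell_Q$ are unchanged at every recorded $\pi x$.
- For small $\beta$, recorded interior points of $\Lambda_Q$ remain interior, and recorded boundary points remain on the boundary. For $\tau>0$ this holds because the roots in $w$ are simple. For $\tau=0$ it follows from Lemma 11.

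**Claim.** *Every minor of depth $j<k$ built by the algorithm is of one of two types.*

1. *It is unchanged by all later updates.*
2. *It equals $D\cap\pi^{-1}\Lambda_Q$ for the current and all later $Q$. Here $D\subseteq C_j$ is a fixed closed convex cone that meets $\pi^{-1}(\operatorname{int}\Lambda_Q)$ for all these $Q$.*

The initial cone has type 2, and steps from a cone of type 1 give type 1. So consider a step from a cone of type 2.

A tangent step at $x$ requires $j\le k-2$. By the interior point condition, it gives
$$\tan(x,D)\cap\pi^{-1}\tan(\pi x,\Lambda_Q).$$
If $\tau>0$, then $\tan(\pi x,\Lambda_Q)$ is the whole space or the half-space determined by $\nabla\ell_Q(\pi x)$. The result has type 1. If $\tau=0$, then $x\in C_j$ forces $z_{j+2}=\dots=z_k=0$, and Lemma 11 forces $v=0$. So $\pi x=0$ and $x\in\operatorname{lin}C_{j+1}$. The result has type 2, with $\tan(x,D)\subseteq C_{j+1}$ in place of $D$.

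Now consider a section step given by $M$ and $a$. If $\pi a\in\operatorname{int}\Lambda_Q$, the result has type 2, with $D\cap M$ in place of $D$. Otherwise, Lemma 11 gives $\pi M\subseteq\mathbb R\,\pi a$. This subspace meets every later $\Lambda_Q$ in $\mathbb R_+\pi a$, so the result has type 1. The claim follows.

Consequently, every minor built so far can only shrink, and it keeps its recorded slacks. Its dual cone can only grow. Each earlier oracle answer thus remains a feasible pair with equal objective values, and so remains optimal. Earlier evaluations are also unchanged. The whole run is therefore a valid run on the final $p_Q$, and it must output $\theta(Q)$.

Make one last update, to
$$Q'=Q-\delta f^2\,\|(\tau,v,w)\|^4$$
with small $\delta>0$. It has the same three effects, so the run is also valid on $p_{Q'}$. But (8) gives $Q'(u(Q))<0$. The unique maximizer has been cut off from a compact set, so $\theta(Q')<\theta(Q)$. The output is wrong for $p_{Q'}$, a contradiction. ∎

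## 6 Comparison with other approaches

For SDP with known matrices, the method of [9] needs fewer calls than ours, because each reducing direction displays its face through its kernel. Algorithm 1 has no such matrix to inspect. It uses only points of cones and the Taylor coefficients in (3).

Permenter, Friberg and Andersen [16] treat general cones through a self-dual embedding. They require relative interior solutions of the embedded problem. We allow the oracle to return any optimal solution, and Theorem 8 produces relative interior points from such answers.

For $p=\det$, the matrix $B^\top X_1^{-1}B$ in (5) is the familiar curvature term from the second-order analysis of SDP [21]. What Theorem 7 adds is that its trace is a quadratic form for every hyperbolic polynomial, although determinantal representations are guaranteed only on three-dimensional subspaces. This is why its zero set can be found by linear algebra.

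## 7 Concluding remarks

Complete solvability with an interior point oracle extends from SDP to all hyperbolic programs, and the number of calls depends only on the degree. In the query model, the oracle must be available on deeply iterated tangent cones.

Two questions remain. The first is whether $O(n)$ calls suffice. The second concerns polynomials given by straight-line programs: can the total work be made polynomial if every polynomial passed to the oracle must also be a short straight-line program?
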